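# A Short Proof of the Piecewise Bilinear Representation for Risk-Sensitive POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Risk-Sensitive POMDP asks for a policy that maximizes the expected utility of final wealth. For finite models with a finite horizon and a piecewise linear utility, Marecki and Varakantham stated that the maximum expected utility is the upper envelope of finitely many piecewise bilinear functions of belief and wealth, each derived from the functions of the next epoch. Their argument is a five-stage induction with three lemmas. This paper (i) proves the theorem from a single expansion of an expected value, with no induction and no belief update; (ii) shows that one wealth partition serves all policies, whether or not wealth is observed; and (iii) shows that pruning over beliefs and wealth levels preserves optimality when rewards are observable, but can fail when they are hidden. The theorem concerns the maximum expected utility itself. It is false for the solution of the Bellman equation printed in the original paper, which can be a different function.

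### Categories and Subject Descriptors

I.2 [**Computing Methodologies**]: Artificial Intelligence

### General Terms

Algorithms, Theory

### Keywords

POMDPs, Expected Utility, Policy Trees

## 1. INTRODUCTION

An agent that manages money or a scarce resource often has to act without knowing the state of its environment. Partially Observable Markov Decision Processes (POMDPs) model such agents. Exact finite-horizon solvers rely on the fact that the optimal expected reward is a maximum of finitely many linear functions of the belief [3, 8].

An agent that cares about risk, however, maximizes a nonlinear utility of its wealth, so wealth becomes a second continuous argument of the value function. For finite models and piecewise linear utilities, Marecki and Varakantham [6] formulated the corresponding representation theorem, in which piecewise bilinear functions replace linear ones. They argue by carrying the representation through five stages of a Bellman update, using new partitions along the way.

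In this paper we obtain all three claims of that theorem directly. Following the policy-tree view of POMDPs [3], we fix a policy and a starting state before taking any expectation. The distribution of the future reward then depends on neither belief nor wealth, and the representation can be read off. The proof, in Section 4.2, uses no earlier result. The rest of the paper sets up the model, identifies a Bellman equation of [6] that has to be corrected, and treats pruning.

## 2. MOTIVATION

Consider an investor with wealth $w$ and utility $U(w)=\min(w,0)$. The investor holds a position that pays $+1$ in a good market and $-1$ in a bad one, and the market is good with probability $p$. There is one period and only one action. The expected utility is

$$p\,U(w+1)+(1-p)\,U(w-1).$$

This is linear in $p$, because $p$ only supplies the weights. It is piecewise linear in $w$, because it is a weighted sum of translates of $U$. Both reasons remain valid for a fixed policy over any finite horizon.

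The order of the operations matters. Averaging the reward first and then applying $U$ gives $U(w+2p-1)$. At $w=0$ and $p=1/2$ this equals $0$, whereas the expected utility is $-1/2$.

## 3. RISK-SENSITIVE POMDPS

Let $S$, $A$ and $Z$ be finite nonempty sets of states, actions and observations, and let $N$ be the horizon. When the agent takes action $a$ in state $s$, its wealth changes by $R(s,a)$. With probability $Q(s',z|s,a)$ the process then moves to $s'$ and the agent observes $z$. At epoch $N$ the agent receives the utility $U$ of its wealth.

We write $\mathcal B$ for the set of distributions on $S$, and $b_s$ for the distribution concentrated on $s$. The initial wealth lies in an interval $\mathcal W^0$, so the wealth at epoch $n$ lies in the interval

$$\mathcal W^n:=\mathcal W^0+[\,n\min R,\ n\max R\,].$$

A finite set $X$ cuts an interval $\mathcal W$ into *cells*: the points of $X\cap\mathcal W$ and the connected components of $\mathcal W\setminus X$. We assume that $U$ is *piecewise linear*, meaning that it is affine on each cell into which some finite set $X$ cuts $\mathcal W^N$. It need not be continuous or monotone.

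The model of [6] has $Q(s',z|s,a)=P(s'|s,a)O(z|a,s')$, with transition probabilities $P$ and observation probabilities $O$. That paper can be read in two ways, since its general policies take wealth as an argument while its point-based policies use only observations. The kernel $Q$ covers both readings:

- If the agent sees only $z$, use $Q$ as just given.
- If it also sees its wealth, let the observation be the pair $(z,r)$, where $r$ ranges over the finitely many reward values, and use the kernel $P(s'|s,a)O(z|a,s')\mathbf 1[r=R(s,a)]$.

Thus "observation" will always mean everything that the agent sees.

A *policy* chooses each action, possibly at random, from the epoch, the starting belief and wealth, and the actions and observations so far. This includes every rule $\pi(n,b,w)$ whose arguments the agent computes from that information.

## 4. SOLVING RISK-SENSITIVE POMDPS

We first define the value function and explain why we do not start from the Bellman equation of [6]. We then state and prove the theorem.

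### 4.1 Value Iteration

Suppose the process starts in epoch $n$, with state drawn from $b\in\mathcal B$ and with wealth $w\in\mathcal W^n$. As in [6, Section 4.1], $V_U^n(b,w)$ is the best expected utility that the agent can achieve, that is, the supremum over policies of

$$\mathbb E\big[U(w+r_n+\dots+r_{N-1})\big],$$

where $r_t$ is the reward in epoch $t$.

Equation (3) of [6] proposes to compute this function by updating wealth to $w+\sum_s b(s)R(s,a)$. Section 2 shows that the result can differ from $V_U^n$. Nor can that equation serve as an alternative definition. In the same example, at $w=0$, it produces $\min(2p-1,0)$, which is not convex in $p$. Claims 1 and 2 below force convexity in the belief, so they are false for that function. We therefore work from the definition of $V_U^n$. Section 5.1 gives a corrected equation for observable rewards.

### 4.2 Functional Value Iteration

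A *point-based policy* for epoch $n$ is a map from observation sequences of length less than $N-n$ to actions. Let $\Pi^n$ be the finite set of all such maps. In particular, $\Pi^N$ contains only the empty map. For $\pi\in\Pi^n$, let $v\langle\pi\rangle(b,w)$ be the expected utility of following $\pi$ from $(b,w)$ in epoch $n$.

For $n<N$, a policy $\pi\in\Pi^n$ amounts to a first action $a$ and, for each first observation $z$, a continuation $\pi_z\in\Pi^{n+1}$. These can be chosen freely, and we write $\pi=(a,(\pi_z)_{z\in Z})$.

The following are claims 1–3 of [6, Section 4.2], with a common partition in claim 2 and an explicit formula in claim 3.

**THEOREM.** *Let $S,A,Z,N$ be finite and let $U$ be piecewise linear. For every $0\le n\le N$:*

1. *$V_U^n=\max_{\pi\in\Pi^n}v\langle\pi\rangle$. There is a finite partition $\{\mathcal Y_\pi\}_{\pi\in\Pi^n}$ of $\mathcal B\times\mathcal W^n$, with empty parts allowed, such that $V_U^n=v\langle\pi\rangle$ on $\mathcal Y_\pi$.*

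2. *Each $v\langle\pi\rangle$ is piecewise bilinear. More precisely, $\mathcal W^n$ has a finite partition into intervals $J$ (possibly single points), the same for all $\pi\in\Pi^n$, and there are constants $c_\pi(s,J)$, $d_\pi(s,J)$ such that on $\mathcal B\times J$*

$$v\langle\pi\rangle(b,w)=\sum_{s\in S}b(s)\big(c_\pi(s,J)\,w+d_\pi(s,J)\big).$$

3. *At $n=N$ the only function is $U(w)$. For $n<N$, the function of $\pi=(a,(\pi_z)_{z\in Z})$ is derived from those of epoch $n+1$ by*

$$v\langle\pi\rangle(b,w)=\sum_{s,s',z}b(s)\,Q(s',z|s,a)\;v\langle\pi_z\rangle\big(b_{s'},\,w+R(s,a)\big).\tag{1}$$

PROOF. **Claim 1.** Fix $(b,w)$. A deterministic policy then chooses each action as a function of the observations so far, so it acts as a member of $\Pi^n$. A randomized policy becomes deterministic once its random numbers are drawn in advance, so its expected utility is an average of the values $v\langle\pi\rangle(b,w)$. Hence the supremum over all policies is the maximum over $\Pi^n$. Order $\Pi^n$, and let $\mathcal Y_\pi$ be the set of pairs $(b,w)$ at which $\pi$ is the first maximizer.

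**Claim 2.** Let $G^n$ be the finite set of sums of $N-n$ reward values, with $G^N=\{0\}$. Let $p_\pi(g|s)$ be the probability that $\pi$, started in state $s$, collects total reward $g$. This probability depends on neither $b$ nor $w$, because neither $\pi$ nor $Q$ nor $R$ does. By the definition of expectation,

$$v\langle\pi\rangle(b,w)=\sum_{s\in S}b(s)\sum_{g\in G^n}p_\pi(g|s)\,U(w+g).\tag{2}$$

Cut $\mathcal W^n$ at the points of $X^n:=\{x-g: x\in X,\ g\in G^n\}$. For any resulting cell $J$ and any $g\in G^n$, the set $J+g\subseteq\mathcal W^N$ is a point or an interval that misses $X$. Thus $U(w+g)$ is affine in $w\in J$, and so is the inner sum in (2).

**Claim 3.** At $n=N$ no reward remains to be collected. For $n<N$, condition on the starting state $s$, the next state $s'$ and the first observation $z$. This triple has probability $b(s)Q(s',z|s,a)$. Given the triple, the agent follows $\pi_z$ from state $s'$ with wealth $w+R(s,a)\in\mathcal W^{n+1}$. Summing over triples gives (1). □

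For implementation, Lemma 1 in the Appendix rewrites (1) as an update of the constants $c_\pi,d_\pi$ and counts the cells. The proof above does not use it.

## 5. PRUNING THE DOMINATED FUNCTIONS

The theorem keeps all of $\Pi^n$, whereas a solver would like to discard policies between epochs. We now show when claim 3 may be applied to a smaller set. We do not revisit the approximate pruning programs of [6] or their error bound, which are separate from the theorem.

Say that a nonempty set $\Gamma\subseteq\Pi^n$ *represents* $V_U^n$ if $\max_{\pi\in\Gamma}v\langle\pi\rangle=V_U^n$ on $\mathcal B\times\mathcal W^n$. For $\Gamma\subseteq\Pi^{n+1}$, let $H\Gamma\subseteq\Pi^n$ be the set of policies whose continuations all lie in $\Gamma$. Note that $H\Pi^{n+1}=\Pi^n$.

For a finitely supported nonnegative measure $\mu$ on $S\times\mathcal W^n$, define

$$v\langle\pi\rangle(\mu):=\sum_{s,w}\mu(s,w)\,v\langle\pi\rangle(b_s,w),$$

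$$\mu^{a,z}(s',w'):=\sum_s Q(s',z|s,a)\,\mu\big(s,w'-R(s,a)\big).$$

A pair $(b,w)$ corresponds to the measure that puts mass $b(s)$ at $(s,w)$. Equation (1) gives $v\langle\pi\rangle(\mu)=\sum_z v\langle\pi_z\rangle(\mu^{a,z})$. Since the continuations can be chosen separately,

$$\max_{\pi\in H\Gamma}v\langle\pi\rangle(\mu)=\max_{a\in A}\sum_{z\in Z}\ \max_{\pi'\in\Gamma}v\langle\pi'\rangle(\mu^{a,z}).\tag{3}$$

### 5.1 Observable Rewards

Call rewards *observable* if there is a function $r(a,z)$ with $R(s,a)=r(a,z)$ whenever $Q(s',z|s,a)>0$. This holds when the agent sees its wealth, and also when rewards do not depend on the state.

*If rewards are observable and $\Gamma$ represents $V_U^{n+1}$, then $H\Gamma$ represents $V_U^n$.*

To see this, let $\mu$ correspond to $(b,w)$. Then $\mu^{a,z}$ is concentrated at the single wealth level $w+r(a,z)$. Let $P(z|b,a)$ be its total mass and, when this is positive, let $T(b,a,z)$ be its normalized distribution on $S$. Because $\Gamma$ represents $V_U^{n+1}$, the right side of (3) equals

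$$\max_{a\in A}\sum_{z:\,P(z|b,a)>0}P(z|b,a)\;V_U^{n+1}\big(T(b,a,z),\,w+r(a,z)\big).\tag{4}$$

This expression does not depend on $\Gamma$. Taking $\Gamma=\Pi^{n+1}$ shows that it equals $V_U^n(b,w)$, which proves the assertion.

Thus (4) is the correct Bellman update for observable rewards. By backward induction, choosing a maximizing action in (4) at each epoch gives an optimal policy of the form $\pi(n,b,w)$.

### 5.2 Hidden Rewards

Without observability, (3) still gives a safe rule. *If $\Gamma$ and $\Pi^{n+1}$ have the same maximum at every measure $\mu$, then so do $H\Gamma$ and $\Pi^n$.* In particular, $H\Gamma$ then represents $V_U^n$.

Agreement at the pairs $(b,w)$ alone is not enough. Take two states that swap after every action, a single observation, $N=2$, $\mathcal W^0=\{0\}$ and $U(w)=\mathbf 1[w\ge1]$. Let the rewards be:

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| state 1 | 0 | −1 | 0 |
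| state 2 | 0 | 1 | 1 |

The set $\Gamma=\{a_1,a_2\}$ represents $V_U^1$. If $w\ge1$, action $a_1$ secures utility $1$. If $w<1$, no action reaches wealth $1$ from state 1, and $a_2$ is best in state 2. Hence $a_3$ is nowhere strictly better than both other actions, and the exact test in [6, Program (15)] permits its removal.

Now start in epoch 0 with the uniform belief. Playing $a_3$ twice collects reward $1$ from either state, so the optimal value is $1$. A policy ending with $a_1$ collects at most $0$ from state 1, and a policy ending with $a_2$ collects at most $0$ from state 2. Every policy in $H\Gamma$ therefore has value at most $1/2$.

## 6. CONCLUSIONS AND RELATED WORK

For finite models with a finite horizon and piecewise linear utility, the representation theorem follows from three observations. There are finitely many point-based policies, the value of each is a mixture of translates of $U$, and each splits into an action and its continuations. Maximizing only once, over whole policies, removes the need for induction and for intermediate value functions.

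The theorem and the notion of a point-based policy used here come from Marecki and Varakantham [6], whose proof is the only earlier one we know of. Their Equations (19), (21) and (24), composed without their Equation (9), already give the coefficient update in our Appendix. Their derivation, however, treats the normalized belief update as linear (their Lemma 1), treats $P(z|b,a)$ as a constant (their Equation (9)), and moves an average over states through a nonlinear function of wealth (their Lemma 3). None of these steps occurs in our proof.

Our method adapts the classical argument for risk-neutral POMDPs: the finite representation of Smallwood and Sondik [8], in the policy-tree form given by Kaelbling, Littman and Cassandra [3]. Drawing random choices in advance is a standard device associated with Kuhn [4]. Liu and Koenig [5] developed functional value iteration with piecewise linear utilities for fully observable problems. Preuett, Zhang and Ahmad [7] attach to a plan one return distribution per state, as our $p_\pi(\cdot|s)$ does, and use these for risk-neutral control.

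Bäuerle and Rieder [1] treat continuous, strictly increasing utilities on general spaces. They note that the value of a fixed policy is linear in the joint law of state and accumulated cost, and they derive a Bellman equation on such laws. Equation (3) is a finite, unnormalized form of that equation. Hou, Yeoh and Varakantham [2] distinguish observed from unobserved costs for threshold objectives. Our contribution is to show that these familiar ideas give the whole theorem of [6] in a few lines, and to identify conditions under which it survives pruning.

## APPENDIX

**LEMMA 1.** *Let $n<N$, let $\pi=(a,(\pi_z)_{z\in Z})\in\Pi^n$, and let $J$ be a cell of epoch $n$. For each $s$, the set $J+R(s,a)$ lies in a single cell $J_s$ of epoch $n+1$, and the constants of claim 2 may be taken to be*

$$c_\pi(s,J)=\sum_{s',z}Q(s',z|s,a)\,c_{\pi_z}(s',J_s),$$

$$d_\pi(s,J)=\sum_{s',z}Q(s',z|s,a)\big(d_{\pi_z}(s',J_s)+R(s,a)\,c_{\pi_z}(s',J_s)\big).$$

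*If $R$ takes $m$ distinct values, epoch $n$ has at most $2|X|\binom{N-n+m-1}{m-1}+1$ cells.*

PROOF. Since $R(s,a)+G^{n+1}\subseteq G^n$, we have $X^{n+1}-R(s,a)\subseteq X^n$. Thus $J+R(s,a)$ is a point or an interval that misses $X^{n+1}$, and it lies in one cell $J_s$. For $w\in J$, claim 2 at epoch $n+1$ gives

$$v\langle\pi_z\rangle\big(b_{s'},w+R(s,a)\big)=c_{\pi_z}(s',J_s)\big(w+R(s,a)\big)+d_{\pi_z}(s',J_s).$$

Substituting into (1) and collecting terms yields both formulas.

An element of $G^n$ is determined by how often each of the $m$ reward values occurs, so $|G^n|\le\binom{N-n+m-1}{m-1}$. Finally, $|X^n|\le|X|\,|G^n|$, and $k$ points cut an interval into at most $2k+1$ cells. □
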